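\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\SNR}{\mathrm{SNR}}
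\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\toe}{\xrightarrow{\,e\,}}

\title{An Elementary Proof of the Symbol Error Rate Formula\\ for Box-relaxation Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thrampoulidis, Xu and Hassibi determined the large-system symbol error rate (SER) of the box-relaxation decoder over real Gaussian MIMO channels, using the convex Gaussian min-max theorem. We give an elementary proof of their theorem in its full range of parameters. The optimality conditions express the error of the decoder as a clipped multiple of an explicit vector $\h$. On each face of the box the density of $\h$ can be computed exactly. It is the standard Gaussian density, times a Poisson probability, times a constant that is at most $\sqrt{8\pi m}$, where $m$ is the number of receive antennas. Events that are exponentially unlikely for independent Gaussians are therefore exponentially unlikely for $\h$, and Hoeffding's inequality finishes the proof. The same argument gives the limiting empirical distribution of the solution and the SER for M-PAM signals.
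\end{abstract}

\section{Introduction}

Maximum-likelihood detection in a large multiple-input multiple-output (MIMO) system is a least-squares problem over a finite constellation. The box-relaxation optimization (BRO) decoder solves this problem over the convex hull of the constellation and rounds the answer. Its output has no closed form, yet Thrampoulidis, Xu and Hassibi \cite{TXH} showed that its error rate over a Gaussian channel obeys a simple limit formula. This paper derives that formula by a change of variables in the distribution of ordinary least squares.

\subsection{Problem formulation}

The receiver knows $\A\in\R^{m\times n}$ and observes $\y=\A\x_0+\z$. The entries of $\A$ are iid $\Nn(0,1/n)$. The entries of $\z$ are iid $\Nn(0,\sigma^2)$ and independent of $\A$, with $\sigma>0$ fixed. Except in Section~\ref{sec:PAM} and Appendix~\ref{app:PAM}, the signal is a fixed BPSK vector $\x_0\in\{\pm1\}^n$, and $\SNR=1/\sigma^2$.

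\noindent\textbf{Box-relaxation optimization decoder.} The decoder computes
\begin{equation}\label{eq:BRO}
\hat\x\in\arg\min_{\x\in[-1,1]^n}\|\y-\A\x\|,\qquad \x^*=\operatorname{sign}(\hat\x),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Ties in either step may be broken arbitrarily.

\noindent\textbf{Symbol error rate.} We study $\SER:=n^{-1}\sum_{i=1}^n\ind{\x_i^*\ne\x_{0,i}}$ as $n\to\infty$ with $m/n\to\delta$.

\noindent\textbf{Notation.} Throughout, $H$ is a standard normal variable with density $p$ and tail function $Q$. We write $\clip(y;\ell,u)$ for the point of $[\ell,u]$ nearest to $y$. An event holds \emph{w.h.p.} if, for some $\kappa>0$ and all large $n$, it fails with probability at most $e^{-\kappa n}$. We write $X_n\toe c$ if $|X_n-c|\le\epsilon$ w.h.p.\ for every $\epsilon>0$. This implies convergence in probability.

\subsection{Contribution and related work}

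The limit theorems below are due to \cite{TXH}, which extends \cite{TAXH}. Our contribution is the proof. The proof in \cite{TXH} invokes the convex Gaussian min-max theorem (CGMT) \cite{TAH}, which rests on Gordon's comparison inequality and on minimax duality. It then reduces an auxiliary optimization to a scalar one, proves uniform convergence of the objective and convergence of its minimizer, and uses strong convexity to pass from optimal values to optimal solutions. We replace these steps by one inequality, valid for every $m$ and $n$ (Theorem~\ref{thm:dom}). Beyond calculus and the basic properties of Gaussian vectors, the only result we quote is Hoeffding's inequality.

Other analyses of this decoder and of related estimators also use substantial machinery. Hu and Lu \cite{HL} obtain finer results on the number of bit errors by a leave-one-out argument, within which they use the CGMT. Jeon, Maleki and Studer \cite{JMS} identify the equation that determines the SER with the fixed point of a message-passing algorithm. Han \cite{Han} obtains the analogous equation for general convex constraints by Gaussian comparison. The monotonicity we use to solve that equation also appears in his work. Asgari, Montanari and Saeed \cite{AMS} locate minimizers of smooth risks through upper bounds from the Kac--Rice formula. Our argument is also a first-moment bound, but it needs no asymptotics for random determinants and no rate function.

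The closest precedent in method is Zhou's estimator augmentation \cite{Zhou}. He uses the optimality conditions to find the joint density of the Lasso and its subgradient, one active set at a time, and applies it to Monte Carlo sampling. We also pair the solution with its multipliers. Three further ingredients are known. The vector $\h$ is a variant of the debiased estimator of high-dimensional regression; see, e.g., \cite{BZ}. The density \eqref{eq:t} is the classical multivariate $t$ law of regression coefficients \cite{Ksh}. Lemma~\ref{lem:sign} is a form of Wendel's theorem \cite{Wen}, whose connection with the threshold $\delta=1/2$ is known from \cite{DT}. We prove the last two for completeness. What we have not found in the literature is the normalization \eqref{eq:h}, the resulting density \eqref{eq:exact}, and the domination inequality that follows from it.

\subsection{Paper organization}

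Sections~\ref{sec:BPSK} and~\ref{sec:PAM} state the results for BPSK and M-PAM signals. Section~\ref{sec:proof} gives the proof, and Section~\ref{sec:disc} discusses its scope. The Appendix contains one derivative computation, the sign-counting argument, and the changes needed for M-PAM.

\section{The BRO Decoder for BPSK Signals}\label{sec:BPSK}

\subsection{Precise SER performance}

\begin{thm}[SER for BPSK signals; {\cite[Thm.~II.1]{TXH}}]\label{thm:main}
Fix $\SNR>0$ and $\delta>1/2$. The function
\begin{equation}\label{eq:F}
F(\tau):=\tau\Big(\delta-\frac12\Big)+\frac{1/\SNR}{\tau}+\Big(\tau+\frac4\tau\Big)Q\Big(\frac2\tau\Big)-\sqrt{\frac2\pi}\,e^{-2/\tau^2}
\end{equation}
is strictly convex on $(0,\infty)$ and has a unique minimizer $\tau_*$. For any BPSK signals $\x_0$, as $n\to\infty$ with $m/n\to\delta$,
\[
\SER\toe Q(1/\tau_*).
\]
In particular, the convergence holds in probability.
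\end{thm}

Since $0\le\SER\le1$, the error probability $\E[\SER]$ has the same limit.

\subsection{Solving for $\tau_*$ and simple bounds}

The proof meets $\tau_*$ as the solution of an equation. Define
\begin{equation}\label{eq:R}
q(v):=\E\big[\clip(H;0,v)^2\big],\qquad R(\tau):=\frac{\sigma^2}{\tau^2}+q\Big(\frac2\tau\Big).
\end{equation}

\begin{lem}[Equation for $\tau_*$]\label{lem:tau}
The function $R$ is continuous and decreases strictly from $+\infty$ to $0$, and $F'=\delta-R$. Hence $F$ is strictly convex, and its unique minimizer is the solution of $R(\tau_*)=\delta$.
\end{lem}

The computation is in Appendix~\ref{app:tau}. Since $0<q(v)<1/2$ for $v>0$, the lemma also recovers the bounds $(\delta-\frac12)\SNR<\tau_*^{-2}<\delta\cdot\SNR$ of \cite{TXH}.

\section{Extension to M-PAM Constellations}\label{sec:PAM}

\subsection{Setting}

Let $M\ge2$ be even, and let the entries of $\x_0$ be iid uniform on $\mathcal C=\{\pm1,\pm3,\ldots,\pm(M-1)\}$, independent of $\A$ and $\z$. The decoder now minimizes $\|\y-\A\x\|$ over $[-(M-1),M-1]^n$ and rounds each coordinate to a nearest point of $\mathcal C$.

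\subsection{SER performance}

\begin{thm}[SER for M-PAM; {\cite[Thm.~III.1]{TXH}}]\label{thm:PAM}
Fix $\sigma>0$ and $\delta>1-1/M$. Put $S(\tau;k):=(\tau+k^2/\tau)Q(k/\tau)-k\,p(k/\tau)$. The function
\[
F_M(\tau):=\frac\tau2\Big(\delta-\frac{M-1}{M}\Big)+\frac{\sigma^2}{2\tau}+\frac1M\sum_{k=2,4,\ldots,2(M-1)}S(\tau;k)
\]
is strictly convex on $(0,\infty)$ and has a unique minimizer $\tau_*$. As $n\to\infty$ with $m/n\to\delta$, the SER converges in probability to $2(1-1/M)Q(1/\tau_*)$.
\end{thm}

The proof is in Appendix~\ref{app:PAM}.

\section{Proof of Main Result}\label{sec:proof}

\subsection{Main technical result}

Changing the signs of columns of $\A$ preserves its law, so we may take $\x_0=(1,\ldots,1)$. The error vector $\hat\w:=\hat\x-\x_0$ then lies in $[-2,0]^n$.

\begin{thm}[Empirical distribution; cf.\ {\cite[Thm.~IV.1]{TXH}}]\label{thm:emp}
In the setting of Theorem~\ref{thm:main}, let $W:=\clip(\tau_*H;-2,0)$.
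\begin{enumerate}
\item[(a)] For every $t\in\R$, \ $n^{-1}\sum_{i=1}^n\ind{\hat\w_i\le t}\toe\Pro(W\le t)$.
\item[(b)] For every continuous $\psi:\R\to\R$, \ $n^{-1}\sum_{i=1}^n\psi(\hat\w_i)\toe\E[\psi(W)]$.
\end{enumerate}
\end{thm}

Part (b) contains both the weak convergence and the convergence of Lipschitz averages stated in \cite{TXH}.

\subsection{Proof of Theorem~\ref{thm:main}}

Symbol $i$ is decoded incorrectly if $\hat\w_i<-1$ and correctly if $\hat\w_i>-1$. Apply Theorem~\ref{thm:emp}(a) at $t=-1$ and at $t=-1-\epsilon$. The limit $\Pro(W\le t)$ is continuous at $t=-1$, where it equals $Q(1/\tau_*)$. The claims about $F$ are Lemma~\ref{lem:tau}. \hfill$\square$

\subsection{Independence of error events}

For continuous functions $\psi_1,\ldots,\psi_k$, the average $n^{-k}\sum_{i_1,\ldots,i_k}\psi_1(\hat\w_{i_1})\cdots\psi_k(\hat\w_{i_k})$ is a product of $k$ single averages. By Theorem~\ref{thm:emp} it converges to $\prod_j\E[\psi_j(W)]$. The same holds for the indicator $\ind{\cdot\,\le-1}$, with limit $Q(1/\tau_*)^k$. This is \cite[Cor.~IV.1]{TXH}.

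\subsection{The Gaussian domination theorem}\label{sec:tool}

We treat the noise as one more column of the channel, with a prescribed coefficient. Let $\G=[\g_0,\g_1,\ldots,\g_n]$ be an $m\times(n+1)$ matrix of iid standard normal entries. Fix $s>0$ and real numbers $\ell_i\le0\le u_i$ with $\ell_i<u_i$, and put
\[
K:=\{s\}\times\prod_{i=1}^n[\ell_i,u_i].
\]
Let $\w$ minimize $\|\G\w\|$ over $K$, and let $\Ec$ be the event that the minimum is positive. On $\Ec$ define
\begin{equation}\label{eq:h}
\tau:=\frac{\|\w\|}{\sqrt m},\qquad \xib:=\frac{\G^T\G\w}{\|\G\w\|},\qquad \h:=\frac{\w}{\tau}-\xib .
\end{equation}
These vectors have coordinates $0,\ldots,n$. Let $\gamma$ be the standard Gaussian measure on $\R^{n+1}$, and let $\varphi$ be its density.

\begin{thm}[Gaussian domination]\label{thm:dom}
For all $m,n\ge1$ the following hold.
\begin{enumerate}
\item[(a)] Almost surely on $\Ec$, the minimizer is unique and $\w_i=\clip(\tau\h_i;\ell_i,u_i)$ for $1\le i\le n$. Moreover, $\tau$ is the unique positive solution of
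\begin{equation}\label{eq:fp}
\frac{s^2}{\tau^2}+\sum_{i=1}^n\clip\Big(\h_i;\frac{\ell_i}{\tau},\frac{u_i}{\tau}\Big)^2=m,
\end{equation}
whose left side is strictly decreasing in $\tau$ for fixed $\h$.
\item[(b)] For every Borel set $E\subset\R^{n+1}$,
\[
\Pro\big(\Ec\cap\{\h\in E\}\big)\le\sqrt{8\pi m}\;\gamma(E).
\]
\end{enumerate}
\end{thm}

We prove this in Section~\ref{sec:domproof}. The event $\Ec$ is controlled by the next lemma, proved in Appendix~\ref{app:sign}.

\begin{lem}[Nonzero residual]\label{lem:sign}
Let $J:=\{i:\ell_i=0\text{ or }u_i=0\}$. Then $\Pro(\Ec)\ge\Pro\big(n-|J|+\Bin(|J|,\tfrac12)<m\big)$.
\end{lem}

Hoeffding's inequality \cite{Hoe} states that independent variables $Y_1,\ldots,Y_n$, each confined to an interval of length $L$, satisfy
\[
\Pro\Big(\Big|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big|\ge\epsilon\Big)\le2e^{-2n\epsilon^2/L^2}.
\]
By Theorem~\ref{thm:dom}(b), any deterministic Borel functions $f_i:\R\to[0,L]$ therefore satisfy
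\begin{equation}\label{eq:LLN}
\Pro\Big(\Ec\cap\Big\{\Big|\frac1n\sum_{i=1}^n\big(f_i(\h_i)-\E f_i(H)\big)\Big|\ge\epsilon\Big\}\Big)\le2\sqrt{8\pi m}\,e^{-2n\epsilon^2/L^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:emp}}\label{sec:empproof}

\subsubsection{Identifying the box}
Take $\G=[-\z/\sigma,\ \sqrt n\,\A]$, $s=\sigma\sqrt n$ and $[\ell_i,u_i]=[-2,0]$. For $\w=(s,\x-\x_0)$ we have $\G\w=\sqrt n\,(\A\x-\y)$, so the minimizer is $\w=(s,\hat\w)$. Here $|J|=n$. Since $\delta>1/2$, Lemma~\ref{lem:sign} and Hoeffding's inequality show that $\Ec$ holds w.h.p.

\subsubsection{Convergence of $\tau$}
Dividing \eqref{eq:fp} by $n$ gives $R_n(\tau)=m/n$, where
\[
R_n(a):=\frac{\sigma^2}{a^2}+\frac1n\sum_{i=1}^n\clip\Big(\h_i;-\frac2a,0\Big)^2 .
\]
Fix $0<a<\tau_*<b$. By \eqref{eq:LLN} and Lemma~\ref{lem:tau},
\[
R_n(a)\toe R(a)>\delta,\qquad R_n(b)\toe R(b)<\delta .
\]
Since $R_n$ is decreasing, $a<\tau<b$ w.h.p.

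\subsubsection{Completing the proof}
Part (a) is trivial unless $-2\le t<0$. For such $t$, the condition $\hat\w_i\le t$ is equivalent to $\h_i\le t/\tau$. Hence w.h.p.
\[
\frac1n\sum_{i=1}^n\ind{\h_i\le t/a}\ \le\ \frac1n\sum_{i=1}^n\ind{\hat\w_i\le t}\ \le\ \frac1n\sum_{i=1}^n\ind{\h_i\le t/b}.
\]
By \eqref{eq:LLN}, the outer terms converge to $Q(|t|/a)$ and $Q(|t|/b)$. Taking $a$ and $b$ close to $\tau_*$ proves (a). Part (b) follows because, on $[-2,0]$, a continuous function is a uniform limit of linear combinations of the indicators $\ind{\cdot\,\le t}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dom}}\label{sec:domproof}

\subsubsection{Optimality conditions}
Almost surely, any $m$ or fewer columns of $\G$ are linearly independent. Assume this, and assume $\Ec$. Call a coordinate $i\ge1$ \emph{free} if $\ell_i<\w_i<u_i$. The vector $\xib$ is the gradient of the objective at $\w$, so
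\begin{equation}\label{eq:KKT}
\xib_i=0\ \text{ if $i$ is free},\qquad \xib_i\ge0\ \text{ if }\w_i=\ell_i,\qquad \xib_i\le0\ \text{ if }\w_i=u_i .
\end{equation}
The free columns are thus orthogonal to the nonzero vector $\G\w$. Hence there are fewer than $m$ of them, and they are linearly independent. Two minimizers have the same residual $\G\w$, by strict convexity of $\|\cdot\|^2$. They differ only in coordinates that are free for their midpoint, which is also a minimizer. So they coincide.

Since $\tau\h=\w-\tau\xib$, condition \eqref{eq:KKT} says that $\w_i=\clip(\tau\h_i;\ell_i,u_i)$. Substituting this into $\|\w\|^2=m\tau^2$ gives \eqref{eq:fp}. The intervals $[\ell_i/\tau,u_i/\tau]$ contain $0$ and shrink as $\tau$ grows. So, for any fixed $\h\in\R^{n+1}$, the left side of \eqref{eq:fp} decreases continuously and strictly from $+\infty$ to $0$. This proves (a).

It also shows that $\h$ determines $\tau$, and then $\w$. That is, there is a deterministic Borel map $T:\R^{n+1}\to K$ such that $\w=T(\h)$ almost surely on $\Ec$.

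\subsubsection{The density on one face}
We now drop the inequality constraints and consider ordinary least squares.

\begin{lem}[Exact density]\label{lem:face}
Let $\Fc\subset\{1,\ldots,n\}$ have $k<m$ elements, let $\Bc:=\{0,\ldots,n\}\setminus\Fc$, and fix a nonzero $\cb\in\R^{\Bc}$. Let $\w$ minimize $\|\G\w\|$ subject only to $\w_\Bc=\cb$, and define $\h$ by \eqref{eq:h}. Then $\h$ has a density that is at most $\sqrt{8\pi m}\,\varphi$.
\end{lem}

\begin{proof}
Put $d:=m-k\ge1$, $\beta:=\|\cb\|$, $\vb:=\w_\Fc$ and $\rho:=\|\w\|=(\beta^2+\|\vb\|^2)^{1/2}$. The normal equations give $\xib_\Fc=0$. We find the joint density of $(\vb,\xib_\Bc)$ and then change variables.

Let $I_j:=\int_0^\infty t^je^{-t^2/2}\,dt$. A $\chi_j$ variable has density $t^{j-1}e^{-t^2/2}/I_{j-1}$ and mean $I_j/I_{j-1}$. From $I_0=\sqrt{\pi/2}$, $I_1=1$ and $I_{j+1}=jI_{j-1}$ we get
\begin{equation}\label{eq:II}
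I_dI_{d-1}=\sqrt{\pi/2}\,(d-1)!\,.
\end{equation}

\emph{Step 1: the coefficients.} We have $\vb=-(\G_\Fc^T\G_\Fc)^{-1}\G_\Fc^T\G_\Bc\cb$, where $\G_\Bc\cb\sim\Nn(0,\beta^2\Id)$ is independent of $\G_\Fc$. Given $\G_\Fc$, the vector $\vb$ is therefore $\Nn(0,\beta^2(\G_\Fc^T\G_\Fc)^{-1})$. Its unconditional density at a point $\vb$ is
\[
(2\pi\beta^2)^{-k/2}\;\E\Big[\det(\G_\Fc^T\G_\Fc)^{1/2}\,e^{-\|\G_\Fc\vb\|^2/(2\beta^2)}\Big].
\]
By rotational invariance we may place $\vb$ on the first axis. By Gram--Schmidt, $\det(\G_\Fc^T\G_\Fc)^{1/2}$ is a product of independent variables $\chi_m,\chi_{m-1},\ldots,\chi_{d+1}$, the first of which is the norm of the first column. Only that factor appears in the exponential, and
\[
\E\Big[\chi_m\,e^{-\chi_m^2\|\vb\|^2/(2\beta^2)}\Big]=\frac1{I_{m-1}}\int_0^\infty t^me^{-t^2\rho^2/(2\beta^2)}\,dt=\Big(\frac\beta\rho\Big)^{m+1}\frac{I_m}{I_{m-1}} .
\]
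The means of the other factors telescope. So the density of $\vb$ is
\begin{equation}\label{eq:t}
(2\pi)^{-k/2}\,\beta^{-k}\Big(\frac\beta\rho\Big)^{m+1}\frac{I_m}{I_d}.
\end{equation}
When $k=0$ there is no $\vb$, and this expression equals $1$.

\emph{Step 2: the multipliers.} Let $\U\in\R^{m\times d}$, chosen as a function of $\G_\Fc$, have orthonormal columns spanning the orthogonal complement of the range of $\G_\Fc$. The matrix $\Gam:=\U^T\G_\Bc$ is standard Gaussian. It is independent of $(\G_\Fc,\G_\Fc^T\G_\Bc)$, and hence of $\vb$. The residual is $\G\w=\U\Gam\cb$, which is almost surely nonzero. With $\eb:=\cb/\beta$, this gives
\[
\xib_\Bc=\Gam^T\frac{\Gam\eb}{\|\Gam\eb\|}.
\]
The component of $\xib_\Bc$ along $\eb$ is $\|\Gam\eb\|\sim\chi_d$. Given $\Gam\eb$, its component in $\eb^\perp$ is standard Gaussian, because $\Gam(\Id-\eb\eb^T)$ is independent of $\Gam\eb$. Since $\dim\eb^\perp=n-k$, the density of $\xib_\Bc$ is
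\begin{equation}\label{eq:xi}
(2\pi)^{-(n-k)/2}\,\frac{(\cb^T\xib_\Bc/\beta)^{d-1}}{I_{d-1}}\,e^{-\|\xib_\Bc\|^2/2}\qquad\text{on }\{\cb^T\xib_\Bc>0\}.
\end{equation}
Multiply \eqref{eq:t} by \eqref{eq:xi}, and use \eqref{eq:II} and $\cb^T\xib_\Bc=\w^T\xib$. The joint density of $(\vb,\xib_\Bc)$ is
\begin{equation}\label{eq:joint}
2I_m\,\frac{\beta^2}{\rho^{m+1}}\,\frac{(\w^T\xib)^{d-1}}{(d-1)!}\,\varphi(\xib)\qquad\text{on }\{\w^T\xib>0\}.
\end{equation}

\emph{Step 3: the change of variables.} By \eqref{eq:h},
\[
\h_\Fc=\frac{\sqrt m}{\rho}\,\vb,\qquad \h_\Bc=\frac{\sqrt m}{\rho}\,\cb-\xib_\Bc .
\]
The map $(\vb,\xib_\Bc)\mapsto\h$ is a diffeomorphism onto $\{\|\h_\Fc\|<\sqrt m\}$. Its Jacobian matrix is block triangular, with diagonal blocks $(\sqrt m/\rho)(\Id-\vb\vb^T/\rho^2)$ and $-\Id$. The absolute value of its determinant is thus
\begin{equation}\label{eq:jac}
\Big(\frac{\sqrt m}{\rho}\Big)^k\,\frac{\beta^2}{\rho^2}.
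\end{equation}
Put $\lambda:=\sqrt m\,\w^T\xib/\rho$. Dividing \eqref{eq:joint} by \eqref{eq:jac} gives
\[
2I_m\,m^{-(m-1)/2}\,\frac{\lambda^{d-1}}{(d-1)!}\,\varphi(\xib).
\]
Since $\|\h\|^2=m-2\lambda+\|\xib\|^2$, we have $\varphi(\xib)=e^{m/2-\lambda}\varphi(\h)$. The density of $\h$ is therefore
\begin{equation}\label{eq:exact}
\boxed{\;C_m\cdot\frac{e^{-\lambda}\lambda^{d-1}}{(d-1)!}\cdot\varphi(\h)\;}\qquad\text{with }C_m:=2I_m\,m^{-(m-1)/2}e^{m/2},
\end{equation}
on the set where $\|\h_\Fc\|<\sqrt m$ and $\lambda>0$, and it is zero elsewhere. The middle factor is a Poisson probability, so it is at most $1$. Finally, the inequality $y\le e^{y-1}$ at $y=t/\sqrt m$ gives
\[
C_m=2\sqrt m\int_0^\infty\Big(\frac t{\sqrt m}\Big)^me^{(m-t^2)/2}\,dt\le2\sqrt m\int_0^\infty e^{-(t-\sqrt m)^2/2}\,dt\le\sqrt{8\pi m}. \qedhere
\]
\end{proof}

\subsubsection{Summing over the faces}
Partition $K$ into its relatively open faces. A face $\Omega$ is specified by its set $\Fc$ of free coordinates and by the vector $\cb$ of values of the others. This vector is nonzero because $\cb_0=s$. When $|\Fc|<m$, write $\h^\Omega$ for the vector of Lemma~\ref{lem:face}.

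Suppose that $\Ec$ holds and the minimizer over $K$ lies in $\Omega$. As shown above, $|\Fc|<m$. By \eqref{eq:KKT}, the minimizer solves the normal equations of the problem in Lemma~\ref{lem:face}, so $\h=\h^\Omega$. Also $\h\in T^{-1}(\Omega)$. Hence
\[
\Pro\big(\Ec\cap\{\h\in E\}\big)\le\sum_{\Omega:\,|\Fc|<m}\Pro\big(\h^\Omega\in E\cap T^{-1}(\Omega)\big)\le\sqrt{8\pi m}\sum_{\Omega}\gamma\big(E\cap T^{-1}(\Omega)\big)=\sqrt{8\pi m}\,\gamma(E).
\]
The last equality holds because the sets $T^{-1}(\Omega)$ partition $\R^{n+1}$. This proves (b). \hfill$\square$

\section{Discussion and Future Work}\label{sec:disc}

The proof is short for two reasons. First, dividing $\w$ by its own norm produces the Jacobian \eqref{eq:jac}, which leaves a density that can be bounded without reference to the face. Second, $\h$ determines the face, so summing over the $3^n$ faces costs nothing. The hypothesis $\delta>1/2$ is used only to ensure that the residual is nonzero.

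The argument is less general than the CGMT. It relies on Gaussian noise, on the squared loss, and on the flat faces of the constraint set. On the other hand, it gives the exact finite-dimensional density \eqref{eq:exact}, and we have bounded the Poisson factor there simply by $1$. Keeping that factor may lead to fluctuation results for the SER. It would also be interesting to find an analogue of Theorem~\ref{thm:dom} for general convex constraints.

\appendix

\subsection{Proof of Lemma~\ref{lem:tau}}\label{app:tau}

The function $q$ is continuous and nondecreasing, and $0\le q(v)\le v^2$. This gives the claims about $R$. Integration by parts gives
\[
q(v)=\int_0^vy^2p(y)\,dy+v^2Q(v)=\tfrac12-v\,p(v)-(1-v^2)Q(v).
\]
Differentiating $S(\tau;k)=(\tau+k^2/\tau)Q(k/\tau)-k\,p(k/\tau)$ and writing $v=k/\tau$, we find
\begin{equation}\label{eq:Sprime}
\partial_\tau S(\tau;k)=(1-v^2)Q(v)+v\,p(v)=\tfrac12-q(k/\tau).
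\end{equation}
Since $F(\tau)=\tau(\delta-\frac12)+\sigma^2/\tau+S(\tau;2)$, it follows that $F'=\delta-R$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

After changing the signs of some columns, we may assume that $\ell_i=0$ for $i\in J$. Then $K$ is contained in $K':=\{\w:\w_0=s,\ \w_i\ge0\text{ for }i\in J\}$.

Take $P\subset J$ with $n-|J|+|P|<m$. Let $\w^P$ minimize $\|\G\w\|$ subject only to $\w_0=s$ and $\w_i=0$ for $i\in J\setminus P$. Its residual $\rb^P:=\G\w^P$ is almost surely nonzero, since there are fewer than $m$ unconstrained coordinates. Let $\Ec_P$ be the event that the $|J|$ numbers
\[
\w^P_i\quad(i\in P),\qquad\qquad \g_i^T\rb^P\quad(i\in J\setminus P)
\]
are all positive. These numbers are almost surely nonzero. Indeed, the unconstrained coefficients form a nondegenerate Gaussian vector given their columns, and $\g_i$ is independent of $\rb^P$ for $i\in J\setminus P$. For $i\in J$, replacing $\g_i$ by $-\g_i$ reverses the sign of the $i$th number and leaves the others unchanged. Hence $\Pro(\Ec_P)=2^{-|J|}$.

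On $\Ec_P$, the vector $\w^P$ satisfies the optimality conditions for minimizing $\|\G\w\|$ over $K'$. So $\rb^P$ is the unique optimal residual $\rb$ of that problem. It is nonzero, so $\Ec$ holds. Moreover $P=\{i\in J:\g_i^T\rb=0\}$, so the events $\Ec_P$ are disjoint. Summing over $P$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:PAM}}\label{app:PAM}

By \eqref{eq:Sprime}, $2F_M'=\delta-R_M$, where
\[
R_M(\tau):=\frac{\sigma^2}{\tau^2}+\frac2M\sum_{k=2,4,\ldots,2(M-1)}q\Big(\frac k\tau\Big)
\]
decreases continuously and strictly from $+\infty$ to $0$. So $F_M$ is strictly convex, and its unique minimizer solves $R_M(\tau_*)=\delta$.

Condition on $\x_0$. By the law of large numbers and bounded convergence, it suffices to treat deterministic signals in which the frequency of each symbol tends to $1/M$. Take $\G$ and $s$ as in Section~\ref{sec:empproof}, with
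\[
\ell_i=-(M-1)-\x_{0,i},\qquad u_i=(M-1)-\x_{0,i}.
\]
Then $|J|/n\to2/M$, so the mean of $n-|J|+\Bin(|J|,\frac12)$ is $(1-1/M+o(1))n$. Since $\delta>1-1/M$, Lemma~\ref{lem:sign} and Hoeffding's inequality show that $\Ec$ holds w.h.p.

For fixed $a>0$ we have $\E[\clip(H;\ell_i/a,u_i/a)^2]=q(-\ell_i/a)+q(u_i/a)$. The empirical distributions of $-\ell_i$ and of $u_i$ both tend to the uniform distribution on $\{0,2,\ldots,2(M-1)\}$. By \eqref{eq:LLN}, the left side of \eqref{eq:fp}, evaluated at $a$ and divided by $n$, therefore converges to $R_M(a)$. Monotonicity now gives $a<\tau<b$ w.h.p.\ whenever $0<a<\tau_*<b$.

Put $\eta_i:=-\h_i$ if $\x_{0,i}=M-1$, $\eta_i:=\h_i$ if $\x_{0,i}=-(M-1)$, and $\eta_i:=|\h_i|$ otherwise. By Theorem~\ref{thm:dom}(a), symbol $i$ is decoded incorrectly if $\eta_i>1/\tau$ and correctly if $\eta_i<1/\tau$. Thus w.h.p.
\[
\frac1n\sum_{i=1}^n\ind{\eta_i\ge1/a}\ \le\ \SER\ \le\ \frac1n\sum_{i=1}^n\ind{\eta_i\ge1/b}.
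\]
By \eqref{eq:LLN}, the left side converges to
\[
\Big(\frac2M+2\cdot\frac{M-2}{M}\Big)Q(1/a)=2\Big(1-\frac1M\Big)Q(1/a),
\]
and the right side converges to the same expression with $b$ in place of $a$. Taking $a$ and $b$ close to $\tau_*$ completes the proof. \hfill$\square$

\end{document}
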